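\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Isotropic Single-Parent Evolution Strategies Avoid Saddle Points of Index at Least Two Under Every Step Size Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The (1+1) evolution strategy (ES) with $1/5$-success rule is known to
overcome quadratic saddle points. We ask which saddle points an ES with
isotropic Gaussian mutations avoids regardless of its step size rule.
The answer depends on the index, the number of negative eigenvalues of
the Hessian. On every $C^3$ function, the sampling distribution of a
single-parent ES, elitist or not and started at a regular point, almost
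surely does not contract to a critical point of index at least two. For
weighted recombination of $\mu$ out of $\lambda$ offspring, the same
holds from index $O(\mu\log\lambda)$ on. The threshold two is sharp:
every non-degenerate saddle of index one attracts the ES under a rule
tailored to the function. Finally, on $C^2$ functions, cumulative step
size adaptation avoids saddles of every positive index, provided that
its damping is large in relation to the conditioning of the saddle.
\end{abstract}

\section{Introduction}

An optimizer that converges should converge to a minimum. For gradient
methods, ruling out saddle points is a well-developed subject.
Randomly initialized gradient descent with a small constant step size
avoids critical points with negative curvature \cite{lee}, and so does
stochastic approximation \cite{pemantle,brandiere,raimond,qiu}. These
results put conditions on the step sizes or on the decay of the noise.
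An evolution strategy (ES) is hard to fit into this theory. Its step
size is random, reacts to the search, and may decay exponentially fast.

The closest earlier work is that of Glasmachers \cite{glasmachers}, who
treats the (1+1)-ES with $1/5$-success rule on non-degenerate quadratic
saddles. He traces its escape to a sidewards drift along the directions
of negative curvature. He expects most randomized optimizers to benefit
from this drift, and leaves open the cases of non-elitist selection and
of other step size rules.

Other results on ES concern regular points
\cite{akimoto,glasmachers2020}, first-order complexity \cite{he}, or
linear convergence to a minimum \cite{toure,gissler}. Lucchi et al.\
\cite{lucchi} give second-order guarantees for elitist random search
with prescribed step sizes. We know of no published saddle avoidance
theorem for a non-elitist step size adaptive ES on general smooth
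functions.

In this paper we address the question for all step size rules at once.
For a single parent, the expectation of \cite{glasmachers} holds without
any condition on the rule if there are two directions of negative
curvature, and it can fail if there is only one. The reason is familiar
from Brownian motion, which hits points on the line but not in the
plane. A Gaussian random walk with controlled step size can be steered
into a point in one dimension, but not in two. We show that this
threshold survives selection and the curvature of a general objective
function. We then return to index one for cumulative step size
adaptation (CSA) with large damping.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} isotropic ES with an arbitrary step size rule\\[0.3em]
\textbf{input} $m_0\in\R^d$, $f:\R^d\to\R$, $\lambda\ge2$, and weights
$w_1\ge\dots\ge w_\lambda\ge0$ with $\sum_j w_j=1$ and $w_1>w_\lambda$\\
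\textbf{for} $t=0,1,2,\dots$\\
\hspace*{1.5em}choose $\sigma_{t,1},\dots,\sigma_{t,\lambda}\ge0$ with $\sigma_t:=\max_i\sigma_{t,i}>0$\\
\hspace*{1.5em}sample $x_i=m_t+\sigma_{t,i}z_{t,i}$ with independent $z_{t,i}\sim\Normal(0,I)$\\
\hspace*{1.5em}sort $f(x_{\pi(1)})\le\dots\le f(x_{\pi(\lambda)})$, breaking ties by index\\
\hspace*{1.5em}$m_{t+1}\leftarrow\sum_j w_jx_{\pi(j)}$
\end{minipage}}
\end{center}

We consider Algorithm~1. Let $\F_t$ be the information available just
before the $z_{t,i}$ are drawn; they are independent of it. A \emph{step
size rule} is any $\F_t$-measurable choice of the $\sigma_{t,i}$. It may
use the entire history, extra randomness, and knowledge of $f$. Let
$\mu$ be the number of positive weights, and let $s^2=\sum_jw_j^2$.

The \emph{comma form} has $\sigma_{t,i}=\sigma_t$ for all $i$. This is
the $(\mu/\mu_w,\lambda)$-ES. The \emph{plus form} has $\mu=1$,
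$\sigma_{t,\lambda}=0$, and $\sigma_{t,i}=\sigma_t$ otherwise, so that
the parent competes with $\lambda-1$ offspring. It contains the
(1+1)-ES. Unequal step sizes cover mutative self-adaptation.

\section{Saddle Points}

A point $x^*$ is \emph{critical} if $\nabla f(x^*)=0$ and \emph{regular}
otherwise. We write $H=\nabla^2f(x^*)$. The \emph{index} of a critical
point is the number of negative eigenvalues of $H$, and the point is
\emph{non-degenerate} if $H$ is invertible.

We say that a run \emph{converges to} $x^*$ if its sampling distribution
contracts to that point, that is, $m_t\to x^*$ and $\sigma_t\to0$. In
the comma form the first condition almost surely implies the second
(see Section~\ref{sec:prelim}). Our main result allows critical points
to be degenerate and non-isolated.

\begin{theorem}\label{thm:main}
Let $f\in C^3(\R^d)$, let $m_0$ be regular, and run Algorithm~1 with any
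step size rule.
\begin{enumerate}
\item[(a)] If $\mu=1$, then the probability of converging to a critical
point of index at least two is zero.
\item[(b)] In the comma form with arbitrary weights, the probability of
converging to a critical point of index at least $C_0\,\mu\log\lambda$
is zero. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part~(a) does not extend to index one.

\begin{theorem}\label{thm:trap}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $x^*$ be a non-degenerate critical point of index one of
$f\in C^3(\R^d)$, and consider the comma or the plus form. For each
$\varepsilon>0$ there are a step size rule, depending on $f$, and a
non-empty open set of regular initial points from which the run
converges to $x^*$ with probability at least $1-\varepsilon$.
\item[(b)] Consider the comma form with $\sigma_t=\tilde\sigma\|m_t\|$ on
$f(x)=-\varepsilon x_1^2+x_2^2+\dots+x_d^2$. For every sufficiently small
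$\tilde\sigma>0$ there is $\varepsilon_0>0$ such that, for all
$0<\varepsilon\le\varepsilon_0$ and $m_0\ne0$, almost surely
$\limsup_t\frac1t\log\|m_t\|<0$.
\end{enumerate}
\end{theorem}

Thus a single-parent ES, with plus or comma selection, avoids a
non-degenerate saddle of a $C^3$ function under every step size rule if
and only if the index is at least two. The rule in part~(b) is the
scale-invariant step size, the usual idealization in ES theory, centered
here at the saddle. It makes the ES converge to the saddle exponentially
fast.

At index one the rule therefore matters. The standard rule for the comma
form is CSA \cite{hansen}. With $S_t=(m_{t+1}-m_t)/\sigma_t$ and
$c_\sigma\in(0,1)$, it reads
\[
p_{t+1}=(1-c_\sigma)p_t+\sqrt{c_\sigma(2-c_\sigma)}\,S_t/s,\qquad
\sigma_{t+1}=\sigma_t\exp\big(\eta_t\,\ell(p_{t+1})\big),
\]
where $\ell(p)=\|p\|/\E\|\Normal(0,I)\|-1$ or $\ell(p)=\|p\|^2/d-1$.
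Usually $\eta_t$ is a constant, inversely proportional to the damping
parameter. We admit any deterministic non-increasing sequence in $(0,1]$
with $\sum_t\eta_t=\infty$, and set $\eta=\lim_t\eta_t$.

\begin{theorem}\label{thm:csa}
There is a constant $C^*$, depending only on $d$, $w$, and $c_\sigma$,
such that the following holds for the comma form with CSA, every
$f\in C^2(\R^d)$, and every initial state. Almost surely, if $m_t$
converges to a point $x^*$, then $x^*$ is critical and all eigenvalues of
$H$ are at least $-C^*\sqrt\eta\,\|H\|$.
\end{theorem}

Hence each saddle of positive index is avoided once the damping is large
enough. If $\eta_t\to0$, then all of them are avoided.

\section{Preliminaries}\label{sec:prelim}

We look at a single iteration and drop the index $t$. Put
\[
\rho_i=\sigma_i/\sigma,\qquad g=\nabla f(m)/\sigma,\qquad
Z=(z_1,\dots,z_\lambda)\in\R^{d\lambda}.
\]
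For a fixed permutation $\pi$, the vector
$S_\pi=\sum_jw_j\rho_{\pi(j)}z_{\pi(j)}$ has law $\Normal(0,s_\pi^2I)$,
where $s_\pi^2=\sum_jw_j^2\rho_{\pi(j)}^2\le1$, and
$\|S_\pi\|\le s_\pi\|Z\|$. The new mean is $m'=m+\sigma S$, where $S$ is
the $S_\pi$ of the sorting permutation. So for every function $F\ge0$,
\begin{equation}\label{eq:union}
\E F(S)\le\sum_\pi\E F(S_\pi).
\end{equation}
In the comma form $s_\pi=s$, and at most $\lambda^\mu$ terms are needed.
There \eqref{eq:union} gives $\Pr(\|S\|\ge c)\ge1/2$ for some constant
$c>0$. By the conditional Borel--Cantelli lemma, convergence of $m_t$
then implies $\sigma_t\to0$ almost surely.

Let $S^q$ denote the step obtained by sorting the points $\rho_iz_i$
according to a function $q$. If $q(y)=\hat g\cdot y$ with
$\|\hat g\|=1$, then the sorting permutation $\pi$ depends only on the
numbers $Y_i=\rho_i\,\hat g\cdot z_i$. We may therefore write
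\begin{equation}\label{eq:linear}
S^q=-\Xi\,\hat g+s_\pi(I-\hat g\hat g^T)\zeta,\qquad
\E\,\Xi\ge\kappa_0:=\frac{w_1-w_\lambda}{\sqrt{2\pi}}>0,
\end{equation}
with $\Xi=-\sum_jw_jY_{\pi(j)}$ and $\zeta\sim\Normal(0,I)$ independent
of the $Y_i$. To see the bound, pick $i$ with $\rho_i=1$ and $i'\ne i$.
For $j<\lambda$, the sum of the $j$ smallest values is at most
$\min\{Y_i,Y_{i'}\}$ plus the sum of $j-1$ other fixed ones. Its mean is
thus at most $-1/\sqrt{2\pi}$. Now sum by parts.

\begin{lemma}\label{lem:model}
Let $f\in C^2$, and let $x^*$ be regular or have $H\ne0$. Each sequence
of states with $m_n\to x^*$ and $\sigma_n\to0$ has a subsequence along
which the ratios $\rho_i$ converge, and either $g_n\to g$, or
$\|g_n\|\to\infty$ and $g_n/\|g_n\|\to\hat g$. Along it, the steps formed
from a common $Z$ converge to $S^q$ almost surely and in mean, where
$q(y)=g\cdot y+\frac12y^THy$ or $q(y)=\hat g\cdot y$, respectively.
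\end{lemma}

\begin{proof}
After division by $\sigma_n^2$ or $\sigma_n^2\|g_n\|$, the function
$y\mapsto f(m_n+\sigma_ny)-f(m_n)$ converges locally uniformly to the
non-constant polynomial $q$. Almost surely $q(\rho_iz_i)\ne q(\rho_jz_j)$
for $i\ne j$, unless $\rho_i=\rho_j=0$, and the order of such pairs does
not affect the limit. All steps are dominated by $\|Z\|$.
\end{proof}

The next lemma is the sidewards drift in its simplest form. The idea of
pairing mirrored samples is taken from \cite{glasmachers}.

\begin{lemma}\label{lem:mirror}
Let $q(y)=g\cdot y+\frac12y^TAy$ with $A$ symmetric, and let $e$ be a
unit eigenvector of $A$. In the comma form,
$(e\cdot g)\,\E[e\cdot S^q]\le0$. If $e\cdot g=0$, then
$\E[e\cdot S^q]=0$.
\end{lemma}

\begin{proof}
We may assume $e\cdot g\ge0$. Condition on everything except
$\xi=e\cdot z_i$. The weight $W(\xi)$ given to sample $i$ is a
non-increasing function of $(e\cdot g)\xi+\frac12(e^TAe)\xi^2$. Hence
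$W(\xi)\le W(-\xi)$ for $\xi>0$, with equality if $e\cdot g=0$. This
gives $\E[W(\xi)\xi]\le0$, with equality in that case. Sum over $i$.
\end{proof}

Now let $f\in C^3$, and let $x^*$ be critical of index $k\ge1$. Let $E_-$
be the span of the eigenvectors of $H$ with negative eigenvalues, and let
$E_+=E_-^\perp$. We apply the center-stable manifold theorem
\cite{hirsch,chow} to the $C^2$ vector field $-\nabla f$. It provides a
$C^2$ manifold $\M$ through $x^*$, with tangent space $E_+$ there, such
that $\nabla f$ is tangent to $\M$ near $x^*$. After a cutoff away from
$x^*$, we may assume that $\M-x^*$ is the graph of a $1$-Lipschitz $C^2$
function $\psi:E_+\to E_-$.

As in Pemantle's work \cite{pemantle}, we track the distance
\[
u(m)=\min\{\operatorname{dist}(m,\M),1\}.
\]
For $m$ near $x^*$, let $\bar m$ be a nearest point of $\M$, and let $P$
be the orthogonal projection onto the normal space at $\bar m$. We
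normalize by the step size:
\[
x=(m-\bar m)/\sigma=Px,\qquad r=\|x\|=u(m)/\sigma,\qquad \gamma=\|g\|.
\]
The letter $C$ denotes constants that do not depend on the state.

\begin{lemma}\label{lem:geometry}
There are $\delta_0,a,L>0$ such that $\|\nabla^2f\|\le L$ on
$B(x^*,2\delta_0)$ and the following holds for $m\in B(x^*,\delta_0)$ and
$\sigma>0$.
\begin{enumerate}
\item[(i)] $Pg=P\bar Hx$, where $\bar H\to H$ as $m\to x^*$. Moreover
$-x\cdot g\ge ar^2$, $\|Pg\|\le Lr$, and $\gamma\ge ar$.
\item[(ii)] $\big|u(m+\sigma y)/\sigma-\|x+Py\|\big|\le C\sigma\|y\|^2$
for all $y\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P\nabla f(\bar m)=0$, the identity in (i) holds with $\bar H$ the
average Hessian between $\bar m$ and $m$. The range of $P$ tends to
$E_-$, on which $H$ is negative definite. This gives the inequalities.

For (ii), put $v=\sigma y$ and $n=m-\bar m+Pv$. Both $u(m+v)$ and $\|n\|$
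are within $\|v\|$ of $u(m)$, so only small $v$ need attention. Near
$\bar m$, the manifold is the graph over its tangent space of a function
$\chi$ with $\|\chi(\tau)\|\le C\|\tau\|^2$. The point $m+v$ has
coordinates $(\tau,n)$ with $\|\tau\|\le\|v\|$, whence
$u(m+v)\le\|n\|+C\|v\|^2$. Conversely, let $A=(\|n\|-2C\|v\|^2)_+$. The
squared distance from $m+v$ to the graph point over $\tau'$ is at least
\[
\|\tau-\tau'\|^2+\big(A-2C\|\tau-\tau'\|^2\big)_+^2\ge A^2,
\]
because $4CA\le1$ for small $\delta_0$ and $v$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $k\ge2$, $m\in B(x^*,\delta_0)$, and $u(m)>0$. Let $y$ be a centered
isotropic Gaussian vector of any variance, or a step obtained by any
sorting. Then
\[
\E\big[(u(m)/u(m+\sigma y))^{7/4}\big]\le C\qquad\text{and}\qquad
\E\big[(r/\|x+Py\|)^{7/4}\big]\le C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:union} it suffices to treat $\sigma y=u(m)z/R$ with
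$z\sim\Normal(0,I)$ and $R>0$. Let $0<\theta\le1/2$. The event
$u(m+\sigma y)\le\theta u(m)$ forces $\|z\|\ge R/2$. In that region the
density of $z$ is at most $2^{d/2}e^{-R^2/16}$ times that of
$\Normal(0,2I)$. Since $\psi$ is $1$-Lipschitz, the event also confines
the $E_-$-component of $z$, given the other component, to a ball of
radius $\sqrt2\,\theta R$. Its probability is thus at most
$Ce^{-R^2/16}(\theta R)^k\le C\theta^2$, which proves the first bound.
The second is the same argument with an affine subspace in place
of~$\M$.
\end{proof}

\section{Drift of the Logarithmic Distance}

We show that $\log u$ has non-negative drift near $x^*$ for all small
step sizes. Throughout this section, the algorithm and the index $k$
satisfy the assumptions of part (a) or part (b) of
Theorem~\ref{thm:main}. The first lemma treats the local models, and the
second one the function itself.

\begin{lemma}\label{lem:modeldrift}
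Let $P$ project onto the first $k$ coordinates, and let $x=Px\ne0$. Let
\[
q(y)=\frac12\sum_{j\le k}h_j(x_j+y_j)^2+q_+(y_{k+1},\dots,y_d),\qquad h_j\le0,
\]
be a polynomial of degree at most two that is unbounded below. Then
$\E\log\|x+PS^q\|>\log\|x\|$.
\end{lemma}

\begin{lemma}\label{lem:drift}
There is $\delta\in(0,\delta_0]$ such that $\E\log u(m')\ge\log u(m)$
whenever $m\in B(x^*,\delta)$, $u(m)>0$, and $\sigma\le\delta$.
\end{lemma}

In both proofs we write $\Lambda(y)=\log(\|x+Py\|/\|x\|)$. For $k\ge2$
the logarithm of the norm is subharmonic on $\R^k$. Its means over
spheres around $x$ start at $\log\|x\|$, are non-decreasing in the
radius, and are unbounded. Hence
\begin{equation}\label{eq:subharmonic}
\E\Lambda(\rho z)>0\qquad\text{for }\rho>0\text{ and }z\sim\Normal(0,I).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:modeldrift}]
\emph{Case (a).} Let $A_i$ be the event that sample $i$ is ranked first,
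so that $\E\Lambda(S^q)=\sum_i\E[\Lambda(\rho_iz_i)1_{A_i}]$. Terms with
$\rho_i=0$ vanish. For $\rho_i>0$, condition on the other samples and on
$(I-P)z_i$. Both $\Lambda(\rho_iz_i)$ and $1_{A_i}$ are then
non-decreasing functions of the independent variables
$|x_j+\rho_i(z_i)_j|$, $j\le k$. By Harris' inequality \cite{harris},
such functions are non-negatively correlated. Therefore
\[
\E\Lambda(S^q)\ge\sum_i\Pr(A_i)\,\E\Lambda(\rho_iz_i).
\]
Since $q$ is unbounded below, $\Pr(A_i)>0$ if $\rho_i=1$. Now use
\eqref{eq:subharmonic}.

\emph{Case (b).} Put $b=\|x\|/s$ and $K=k-1$. Let $\xi$ be the component
of $PS^q/s$ along $x$, and let $Y$ be the squared norm of the rest.
Lemma~\ref{lem:mirror}, applied to each coordinate $j\le k$, gives
$\E\xi\ge0$. Set $D=(b+\xi)^2+Y$ and $D_0=b^2+K$. From
$\log v\ge1-1/v$ we get
\[
2\Lambda(S^q)=\log\frac D{D_0}+\log\frac{D_0}{b^2}
\ge\frac{D-D_0}{D}+\frac K{D_0}
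=\frac1{D_0}\Big(2b\xi+\xi^2+Y-\frac{(D-D_0)^2}{D}\Big).
\]
Since $D-D_0=2\xi(b+\xi)-\xi^2+(Y-K)$, it follows that
\begin{equation}\label{eq:large}
2D_0\,\E\Lambda(S^q)\ge\E Y-3\,\E\Big[4\xi^2+\frac{\xi^4+(Y-K)^2}{Y}\Big].
\end{equation}
Let $n=\max\{8,\lceil\mu\log\lambda\rceil\}$ and assume $K\ge4n$. For a
fixed permutation, $\xi$ is standard normal and $Y$ is
$\chi^2_K$-distributed, with $\E Y^{-n}\le(K-2n)^{-n}$. By
\eqref{eq:union}, sorting increases $L^n$-norms at most by the factor
$\lambda^{\mu/n}\le e$. So, with absolute constants,
\[
\|\xi\|_{L^n}\le C\sqrt n,\qquad \|Y-K\|_{L^n}\le C\sqrt{Kn},\qquad
\|1/Y\|_{L^n}\le C/K .
\]
By the Cauchy--Schwarz inequality, the right side of \eqref{eq:large} is
at least $K-C\sqrt{Kn}-Cn$. This is positive for
$k\ge C_0\,\mu\log\lambda$ if $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\Delta=\E\log(u(m')/u(m))$. The delicate case is that of large $r$.
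For $k=2$ the gain in \eqref{eq:subharmonic} is then exponentially small,
so all errors must be paid for by the sidewards drift, which is of order
$1/\gamma$. Let $\hat g=g/\gamma$, and let $S^\circ$ be the step for the
linear function $\hat g\cdot y$. We first prove, for
$m\in B(x^*,\delta_0)$, that
\begin{align}
\Delta&\ge\E\Lambda(S)-C/(\gamma r),\label{eq:one}\\
\E\Lambda(S)&\ge\E\Lambda(S^\circ)-C/(\gamma r),\label{eq:two}\\
\E\Lambda(S^\circ)&\ge a\kappa_0/\gamma-C/(\gamma r)-C\gamma^{-3/2}.\label{eq:three}
\end{align}

\emph{Flattening the manifold.} Lemma~\ref{lem:geometry}(ii) and
$\log v\le v-1$ give
\[
\Lambda(S)-\log\frac{u(m')}{u(m)}\le\frac{C\sigma}{r}\,\|S\|^2\,\frac{u(m)}{u(m')}.
\]
By Lemma~\ref{lem:moment} and H\"older's inequality, the right side has
mean at most $C\sigma/r$. As $\sigma=\|\nabla f(m)\|/\gamma\le C/\gamma$,
this proves \eqref{eq:one}.

\emph{Linearizing the ranking.} For $i\ne j$ with $(\rho_i,\rho_j)\ne0$,
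define a unit vector $\nu_{ij}\in\R^{d\lambda}$ and an event $A_{ij}$ by
\[
\nu_{ij}\cdot Z=\frac{\hat g\cdot(\rho_iz_i-\rho_jz_j)}{(\rho_i^2+\rho_j^2)^{1/2}},\qquad
A_{ij}=\big\{|\nu_{ij}\cdot Z|\le L\|Z\|^2/\gamma\big\}.
\]
If $S\ne S^\circ$, then some $A_{ij}$ occurs. For $\sigma\|Z\|\le\delta_0$
this is Taylor's formula, applied to a pair that the two rankings order
differently. For $\sigma\|Z\|>\delta_0$ all $A_{ij}$ occur, because then
$\gamma\le L\delta_0/\sigma<L\|Z\|$. So \eqref{eq:two} follows once we
show, for each fixed $\pi$ with $s_\pi>0$, that
\begin{equation}\label{eq:slab}
\E\big[|\Lambda(S_\pi)|\,1_{A_{ij}}\big]\le C/(\gamma r).
\end{equation}

Since $k\ge2$, there is a unit vector $e=Pe$ orthogonal to $\hat g$.
Write $S_\pi=\sum_l\alpha_lz_l$ and put
$\mathbf e=(\alpha_1e,\dots,\alpha_\lambda e)/s_\pi$. This is a unit
vector orthogonal to $\nu_{ij}$, and moving $Z$ by $\tau\mathbf e$ moves
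$S_\pi$ by $\tau s_\pi e$. We claim that the integral of
$|\Lambda(S_\pi)|$ along any chord of the ball $\|Z\|\le R$ in direction
$\mathbf e$ is at most $10R^2/r$. If $s_\pi R\le r/2$, this holds because
$|\Lambda(S_\pi)|\le2R/r$. Otherwise, the positive part of
$\Lambda(S_\pi)$ is at most $R/r$. Because
$\|x+PS_\pi\|\ge|e\cdot(x+S_\pi)|$, the negative part has integral at most
\[
\int_\R\log^+\frac r{s_\pi|\tau|}\,d\tau=\frac{2r}{s_\pi}<4R<\frac{8R^2}r .
\]
This proves the claim.

The set $\{\|Z\|\le R,\ |\nu_{ij}\cdot Z|\le LR^2/\gamma\}$ is a union of
such chords, over a base of volume at most $CR^{d\lambda}/\gamma$. The
Lebesgue integral of $|\Lambda(S_\pi)|$ over it is thus at most
$CR^{d\lambda+2}/(\gamma r)$. On the shell $R-1\le\|Z\|<R$ the Gaussian
density is at most $e^{-(R-1)^2/2}$. Summing over $R=1,2,\dots$ gives
\eqref{eq:slab}.

\emph{Drift under the linear ranking.} Use \eqref{eq:linear} and put
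\[
b=-P\hat g,\qquad T=\Xi+s_\pi\,\hat g\cdot\zeta,\qquad
y=x+s_\pi P\zeta,\qquad y'=y+Tb .
\]
Then $y'=x+PS^\circ$ and $\E T\ge\kappa_0$, and all moments of $T$ are
bounded. Lemma~\ref{lem:geometry}(i) gives $b\cdot x\ge ar^2/\gamma$ and
$\|b\|\le Lr/\gamma$. For non-zero vectors $y$ and $y'=y+v$ we have
\[
\log\|y'\|\ge\log\|y\|+\frac{v\cdot y}{\|y\|^2}
-C\|v\|^{3/2}\big(\|y\|^{-3/2}+\|y'\|^{-3/2}\big).
\]
For $\|v\|\le\|y\|/2$ this is Taylor's formula. Otherwise it follows from
$\log(\|y\|/\|y'\|)\le\|v\|/\|y'\|$ and $\|y\|,\|y'\|\le3\|v\|$.

We take expectations with $v=Tb$. By \eqref{eq:subharmonic},
$\E\log\|y\|\ge\log r$. By Lemma~\ref{lem:moment} and H\"older's
inequality, the remainder has mean at most
$C(\|b\|/r)^{3/2}\le C\gamma^{-3/2}$. For the middle term we use the
identity $\big\|y/\|y\|^2-x/r^2\big\|=\|y-x\|/(r\|y\|)$ and
Lemma~\ref{lem:moment} again:
\[
\E\,\frac{T\,b\cdot y}{\|y\|^2}\ge\E T\,\frac{b\cdot x}{r^2}-\frac{C\|b\|}{r^2}
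\ge\frac{a\kappa_0}\gamma-\frac C{\gamma r}.
\]
This proves \eqref{eq:three}. Since $\gamma\ge ar$, the three estimates
yield $\gamma\Delta\ge a\kappa_0-C/r-C/\sqrt r$. So there is $r_0$ such
that $\Delta>0$ whenever $r\ge r_0$.

\emph{Bounded $r$.} If the lemma fails, then there are states with
$m_n\to x^*$, $\sigma_n\to0$, and $\Delta_n<0$, and hence $r_n<r_0$. Pass
to a subsequence as in Lemma~\ref{lem:model} along which also
$x_n\to x\in E_-$. Use an eigenbasis of $H$, and let $P$ now project onto
$E_-$. By Lemma~\ref{lem:geometry}(i), the limit model has $Pg=Hx$ in the
quadratic case and $P\hat g=0$ in the linear case. In both cases $q$ has
the form required in Lemma~\ref{lem:modeldrift}, with $h_j=0$ in the
second.

By Lemma~\ref{lem:geometry}(ii), $u(m_n')/\sigma_n\to\|x+PS^q\|$ almost
surely. By Lemma~\ref{lem:moment}, the negative parts of
$\log(u(m_n')/u(m_n))$ are uniformly integrable. If $x\ne0$, then Fatou's
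lemma and Lemma~\ref{lem:modeldrift} give $\liminf_n\Delta_n>0$. If
$x=0$, then the logarithm tends to $+\infty$ on the event $PS^q\ne0$.
This event has positive probability, since a sample with $\rho_i=1$ is
ranked first with positive probability. Hence $\Delta_n\to\infty$. Both
cases contradict $\Delta_n<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a critical point $x^*$ of the required index, and take $\delta$ from
Lemma~\ref{lem:drift}. Countably many of the balls $B(x^*,\delta)$ cover
all such points. It therefore suffices to exclude convergence to a
critical point in one such ball.

For fixed $t_0$, let $\tau$ be the first $t\ge t_0$ with
$m_t\notin B(x^*,\delta)$ or $\sigma_t>\delta$. Conditionally on
$\F_{t_0}$, and on the event $u(m_{t_0})>0$, the process
$-\log u(m_{t\wedge\tau})$, $t\ge t_0$, is a non-negative
supermartingale. It has a finite limit. So almost surely there is no
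$t_0$ with $u(m_{t_0})>0$, $\tau=\infty$, and $u(m_t)\to0$.

Suppose that the run converges to a critical point in the ball. Then
$\tau=\infty$ for all large $t_0$. Also $u(m_t)\to0$, because
$\|\nabla f\|\ge au$ by Lemma~\ref{lem:geometry}(i). Finally, $\M$ is a
null set, and each $S_\pi$ is zero or has a density. So almost surely
$m_t\in\M$ only if $m_t=m_0$. Since $m_0$ is regular, $u(m_{t_0})>0$ for
all large $t_0$. Hence the supposed event has probability zero.
\end{proof}

\section{Steering into a Saddle of Index One}

For $k=1$, inequality \eqref{eq:subharmonic} fails. Steps proportional to
the distance from $\M$ then shrink that distance. This is an instance of
stabilization by multiplicative noise \cite{khasminskii}, an effect also
observed for stochastic gradient descent \cite{ziyin}.

\begin{proof}[Proof of Theorem~\ref{thm:trap}(a)]
Assume $f(x^*)=0$. The restriction of $f$ to $\M$ has a non-degenerate
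minimum at $x^*$. So for small $\delta_0$, and then small $h>0$, the set
$\M_0=\M\cap B(x^*,\delta_0)\cap\{f\le2h\}$ is compact, and the gradient
flow keeps its points in $\M_0$ and carries them to $x^*$. For $j\ge0$ put
\[
K_j=\M_0\cap\{f=h4^{-j}\},\qquad
K_j^+=\M_0\cap\{h4^{-j}/2\le f\le2h4^{-j}\}.
\]
These are compact sets of regular points. Stage $j$ of the rule leads
from near $K_j$ to near $K_{j+1}$ in two phases. Each phase may fail with
probability $\varepsilon_j=\varepsilon2^{-j-2}$. After a failure the rule
is arbitrary.

\emph{Approaching the manifold.} Use $\sigma=\kappa u(m)$. As $m$ tends
to a regular point of $\M_0$, the ranking becomes linear with $\hat g$
tangent to $\M$. By Lemma~\ref{lem:model},
Lemma~\ref{lem:geometry}(ii), and \eqref{eq:linear}, the ratio
$u(m')/u(m)$ converges in law to $|1+\kappa s_\pi\xi|$, with $\xi$
standard normal and independent of $\pi$. The ratio is at most
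$1+\kappa\|Z\|$, and $s_\pi>0$ with positive probability. Moreover
$\E|1+v\xi|^{1/2}=1-v^2/8+o(v^2)$ as $v\to0$. We can thus fix
$\kappa,\theta\in(0,1)$ and choose $\beta_j\in(0,2^{-j}]$ such that
\[
\E\sqrt{u(m')}\le\theta\sqrt{u(m)}\qquad\text{within distance $3\beta_j$ of $K_j$.}
\]
Decrease $\beta_j$ so that this region contains only regular points and
meets $\M$ only inside $K_j^+$.

Start within $\alpha_j\le\beta_j$ of $K_j$. Up to the exit from the
region, the sums $\sum_t\sqrt{u(m_t)}$ and
$\sum_t\|m_{t+1}-m_t\|^{1/2}$ have mean at most $C\sqrt{\alpha_j}$. By
Markov's inequality, with probability at least
$1-C\sqrt{\alpha_j/\beta_j}$ the path has length at most $\beta_j$ and
$u(m_t)\to0$. Fix $\alpha_j$ so that this probability is at least
$1-\varepsilon_j$. The phase ends when $m_t$ is within $\alpha_j'$ of
$K_j^+$. Note that $\alpha_j'>0$ can still be chosen freely.

\emph{Descending along the manifold.} Use a constant $\sigma\le2^{-j}$.
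By Lemma~\ref{lem:model} and \eqref{eq:linear},
$\E S\to-(\E\,\Xi)\nabla f/\|\nabla f\|$ as $\sigma\to0$, uniformly on
compact sets of regular points. This vector field is locally Lipschitz,
and its flow carries $K_j^+$ to $K_{j+1}$ inside $\M_0$ in bounded time.
Over $O(1/\sigma)$ iterations, the martingale part of the displacement
has variance $O(\sigma)$. By the inequalities of Doob and Gronwall, we
can choose $\alpha_j'$ and $\sigma$ so small that, with probability at
least $1-\varepsilon_j$, the iterates follow such a flow line up to
$K_{j+1}$ with error at most $\alpha_{j+1}$. The phase ends when $m_t$ is
within $\alpha_{j+1}$ of $K_{j+1}$.

From the open $\alpha_0$-neighborhood of $K_0$, all phases succeed with
probability at least $1-\varepsilon$. In that case $m_t\to x^*$ and
$\sigma_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}(b)]
Write $m=(\xi,y)$ and $S=(S_\xi,S_y)$ in $\R\times\R^{d-1}$. Let
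$Q(m)=\xi^2+\beta\|y\|^2$ with $\beta=1/(2d\lambda)$, so that
$\beta\,\E\|S_y\|^2\le s^2/2$. By scale invariance it suffices to study
$\Delta(m,\varepsilon)=\E\log(Q(m')/Q(m))$ for $\|m\|=1$.

First let $\varepsilon=0$. Then $S_\xi\sim\Normal(0,s^2)$ is independent
of $S_y$. From $\log(1+v)\le v-v^2/2+v^3/3$ we obtain, uniformly in $m$,
\[
\Delta(m,0)\le\frac{2\tilde\sigma\beta}{Q(m)}\,\E[y\cdot S_y]
+\tilde\sigma^2s^2\Big(\frac3{2Q(m)}-\frac{2\xi^2}{Q(m)^2}\Big)+O(\tilde\sigma^3).
\]
If $\|y\|^2\le1/10$, then the bracket is at most $5/3-9/5<0$, and
$\E[y\cdot S_y]\le0$ by Lemma~\ref{lem:mirror}. If $\|y\|^2\ge1/10$, then
$\E[y\cdot S_y]\le-\kappa_0\|y\|/2$ for small $\tilde\sigma$ by
Lemma~\ref{lem:model} and \eqref{eq:linear}, and the first term
dominates. So $\Delta(\cdot,0)<0$ on the unit sphere for all small
$\tilde\sigma$.

Fix such a $\tilde\sigma$. Ties have probability zero, and by
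\eqref{eq:union} the increments of $\log Q$ have uniformly bounded second
moments. Hence $\Delta$ is continuous in $(m,\varepsilon)$. By
compactness it stays below a negative constant for
$\varepsilon\le\varepsilon_0$. The strong law of large numbers for
martingale differences completes the proof.
\end{proof}

\section{Drift under Cumulative Step Size Adaptation}

The proof of Theorem~\ref{thm:csa} plays two effects against each other.
When the normalized gradient $g_t=\nabla f(m_t)/\sigma_t$ is large, CSA
increases the step size. So a converging run must have bounded $g_t$ in a
positive fraction of its iterations. Near a saddle the sidewards drift
prevents this, unless the step size reacts quickly.

The first effect is the divergence of CSA on linear functions. It is
established in \cite{chotard} for a single parent and the squared norm;
see also \cite{toure}. We include a proof of the form we need.

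\begin{lemma}\label{lem:slope}
There is $\ell_\infty>0$, and for every $K$ there are $J$ and $M$, all
independent of $f$ and $(\eta_t)$, with the following property. If
$\|p_t\|\le K$, $\|g_t\|\ge M$, and $\|\nabla^2f\|\le2$ on
$B(m_t,M\sigma_t)$, then $\E[\ell(p_{t+J})\mid\F_t]\ge\ell_\infty/2$.
\end{lemma}

\begin{proof}
Consider first a linear function. The steps are independent copies of
\eqref{eq:linear}, whatever the step sizes. So $\E\ell(p_J)$ converges,
uniformly for $\|p_0\|\le K$, to $\ell_\infty=\E\Psi(Y)$, where
\[
Y=\sum_{j\ge0}a_j\Xi_j/s,\qquad a_j=\sqrt{c_\sigma(2-c_\sigma)}\,(1-c_\sigma)^j,
\]
and $\Psi(y)=\E\ell((y,\zeta))$ with $\zeta\sim\Normal(0,I_{d-1})$. The
function $\Psi$ is even, convex, and not affine.

We have $\Xi_j=\max_\pi\sum_iw_i\xi_{j,\pi(i)}$ with independent standard
normal $\xi_{j,i}$. Replace each maximizing permutation by an independent
uniform one. This turns $Y$ into a standard normal variable $Y_0$, and
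$\E\Psi(Y_0)=0$. Split each $\xi_{j,i}$ into the average over $i$ and the
deviation from it. This gives $Y=G+B$ and $Y_0=G+U$, where $G$ is a
non-degenerate centered Gaussian, independent of the deviations and the
permutations.

Given the deviations, $U$ has mean zero, maximum $B>0$, and some minimum
$-A<0$. It also takes values in between with positive probability, since
$a_0,a_1>0$. By symmetry, $A$ and $B$ have the same law. The function
$\tilde\Psi(y)=\E\Psi(G+y)$ is even and strictly convex, so
\[
0=\E\tilde\Psi(U)<\E\,\frac{B\tilde\Psi(A)+A\tilde\Psi(B)}{A+B}
\le\E\,\frac{\tilde\Psi(A)+\tilde\Psi(B)}2=\ell_\infty .
\]

Choose $J$ with $\E\ell(p_J)\ge3\ell_\infty/4$ on linear functions for
all $\|p_0\|\le K$. If no $M$ works, take counterexamples with
$M\to\infty$ along which $p_t$ converges and $g_t/\|g_t\|\to\hat g$. Fix
the samples of the next $J$ iterations. As $\eta_t\le1$, the ratios
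$\sigma_{t+j}/\sigma_t$ stay in a compact subset of $(0,\infty)$, and all
offspring stay within $O(\sigma_t)$ of $m_t$. In that region
$\nabla f/\|\nabla f(m_t)\|\to\hat g$ uniformly. So almost surely the $J$
rankings are eventually those of the linear function. Since $\ell\ge-1$,
Fatou's lemma gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csa}]
We have $\|p_{t+1}\|\le(1-c_\sigma)\|p_t\|+\|Z_t\|$. So the moments of
$p_t$ are bounded in $t$. There is also a constant $C_1\ge d\lambda$,
depending only on $d$, $w$, and $c_\sigma$, that almost surely bounds the
upper limits of the time averages of $\|p_t\|^2$, $|\ell(p_t)|$, and
$\|S_t\|$. Choose $\theta>0$ with $(1-2\theta)\ell_\infty/2>2\theta$, and
$K$ with $C_1/K^2\le\theta$. Then the times with $\|p_t\|>K$ have upper
density at most $\theta$. Take $J$ and $M$ from Lemma~\ref{lem:slope},
and call $t$ \emph{flat} if $\|g_t\|<M$.

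Let $x^*$ be a point that violates the conclusion, with $C^*$ to be fixed
below. Let $\mathcal A$ be the event that $m_t\in B(x^*,\delta)$ and
$\sigma_t\le\delta$ for all large $t$. We show that $\Pr(\mathcal A)=0$
for some $\delta>0$. The theorem then follows by a countable cover.
Multiplying $f$ by a positive constant does not change the run. So we
assume $\|H\|\le1$, with equality if $x^*$ is critical. Let $\delta$ be
so small that $\|\nabla^2f\|\le2$ on $B(x^*,(M+1)\delta)$.

\emph{On $\mathcal A$, the flat times have upper density greater than $\theta$.}
Apply the strong law for martingale differences to
$\ell(p_{t+J})-\E[\ell(p_{t+J})\mid\F_t]$ along each residue class modulo
$J$. Where $\mathcal A$ holds and the upper density is at most $\theta$,
Lemma~\ref{lem:slope} gives almost surely
\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\ell(p_t)\ge(1-2\theta)\ell_\infty/2-2\theta>0 .
\]
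Since $\eta_t$ is non-increasing and not summable, summation by parts
yields $\log\sigma_t\to\infty$, which is impossible on $\mathcal A$. If
$x^*$ is regular and $\delta$ is small, then there are only finitely many
flat times on $\mathcal A$, and we are done.

\emph{At a saddle, the upper density is at most $\theta$.}
Let $x^*$ be critical, with $He=-ae$, $\|e\|=1$, and
$C^*\sqrt\eta<a\le1$. Put $v_t=-e\cdot g_t$. For $R\ge1$ we use the
bounded potential
\[
\varphi(v)=R\arctan\big(\sqrt{1+v^2}/R\big).
\]
Differentiation shows that
\[
|\varphi'|\le1,\qquad 0\le v\varphi'(v)\le R,\qquad
\varphi''(v)\ge c_M1_{\{|v|\le M+1\}}-1/R,
\]
where $c_M>0$ depends only on $M$. Below, $\omega$ denotes deterministic
quantities that tend to zero with $\delta$.

On $\mathcal A$, for large $t$, the number
$-e\cdot\nabla f(m_{t+1})/\sigma_t$ is within $\omega\|S_t\|$ of
$v_t+a\,e\cdot S_t$. Multiplying it by $\exp(-\eta_t\ell(p_{t+1}))$ gives
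$v_{t+1}$. With $D_t=\varphi(v_t+a\,e\cdot S_t)-\varphi(v_t)$ we obtain
\begin{equation}\label{eq:phi}
\varphi(v_{t+1})-\varphi(v_t)\ge D_t-\omega\|S_t\|-\eta_tR\,|\ell(p_{t+1})| .
\end{equation}

We expand $D_t$ to second order. The linear term satisfies
$\varphi'(v_t)\,\E[e\cdot S_t\mid\F_t]\ge-\omega$. Indeed, along a
sequence of states as in Lemma~\ref{lem:model}, the limit of
$\E[e\cdot S]$ is, by Lemma~\ref{lem:mirror}, zero or of the eventual sign
of $v$. The Taylor remainder is at least
\[
\frac{a^2}2\Big(c_M\min\{(e\cdot S_t)^2,1\}\,1_{\{t\text{ flat}\}}-\frac{(e\cdot S_t)^2}R\Big).
\]
By \eqref{eq:union}, the conditional mean of the minimum is bounded away
from zero. So with a constant $c_2>0$ depending only on $M$ and $w$,
\[
\E[D_t\mid\F_t]\ge a^2\big(c_21_{\{t\text{ flat}\}}-C_1/R\big)-\omega .
\]

Now average \eqref{eq:phi} over time. The left side tends to zero, since
$\varphi$ is bounded. The strong law applies to
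$D_t-\E[D_t\mid\F_t]$, since $|D_t|\le\|Z_t\|$. Thus almost surely on
$\mathcal A$, the flat times have upper density at most
\[
\frac{C_1}{c_2R}+\frac{C_1R}{c_2}\cdot\frac\eta{a^2}+\frac\omega{c_2a^2}.
\]
Recall that $\eta/a^2<(C^*)^{-2}$. Choose first $R$, then $C^*$, and
finally $\delta$, so that each term is at most $\theta/3$. Only $\delta$
depends on $f$. The two bounds on the density are incompatible, so
$\Pr(\mathcal A)=0$.
\end{proof}

\section{Discussion and Conclusion}

We have determined which non-degenerate saddles of a $C^3$ function an
isotropic single-parent ES avoids irrespective of its step size rule:
exactly those of index at least two. The guarantee applies to
success-based rules, CSA, and self-adaptation, with any parameter values,
and to any rule designed in the future. It rests on two facts. Mutation
alone cannot be steered into a set of codimension two, and selection is
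positively correlated with moving away from that set.

At index one, random sampling and sidewards drift are not enough. The
rules in Theorem~\ref{thm:trap} know the location of the saddle, so they
are not black-box methods. They do show that every proof for index one
must use properties of the rule. They also separate the two kinds of
selection. In the plus form, a small step size of order $\|m_t-x^*\|$
hits the cone of values below $f(x^*)$ with probability bounded away from
zero, and elitism forbids a return. By Theorem~\ref{thm:trap}(b), step
sizes of that order offer no such protection under comma selection.

Several questions remain open. We do not know the exact index threshold
under recombination, and we do not claim that the bound
$C_0\,\mu\log\lambda$ is sharp. We have not estimated $C^*$, and for the
default damping the curvature bound in Theorem~\ref{thm:csa} may be
vacuous. Whether CSA with fixed damping avoids all saddles of low index
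is therefore undecided. Our theorems restrict the possible limits of a
run, but they neither assert that a run converges nor bound the time
spent near a saddle. Finally, our proofs rely on isotropic mutations and
do not cover covariance matrix adaptation.

\begin{thebibliography}{99}

\bibitem{akimoto} Y.~Akimoto, Y.~Nagata, I.~Ono, and S.~Kobayashi.
Theoretical analysis of evolutionary computation on continuously
differentiable functions. \emph{GECCO}, 2010.

\bibitem{brandiere} O.~Brandi\`ere and M.~Duflo. Les algorithmes
stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H.
Poincar\'e Probab. Statist.} 32, 1996.

\bibitem{chotard} A.~Chotard, A.~Auger, and N.~Hansen. Cumulative
step-size adaptation on linear functions. \emph{PPSN}, 2012.
arXiv:1212.0139.

\bibitem{chow} S.-N. Chow, C.~Li, and D.~Wang. \emph{Normal Forms and
Bifurcation of Planar Vector Fields}, Chapter~1. Cambridge University
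Press, 1994.

\bibitem{gissler} A.~Gissler. Linear convergence of evolution strategies
to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

\bibitem{glasmachers2020} T.~Glasmachers. Global convergence of the (1+1)
evolution strategy to a critical point. \emph{Evolutionary Computation}
28, 2020.

\bibitem{glasmachers} T.~Glasmachers. The (1+1)-ES reliably overcomes
saddle points. arXiv:2112.00888, 2021.

\bibitem{hansen} N.~Hansen and A.~Ostermeier. Completely derandomized
self-adaptation in evolution strategies. \emph{Evolutionary Computation}
9, 2001.

\bibitem{harris} T.~E. Harris. A lower bound for the critical probability
in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56,
1960.

\bibitem{he} X.~He. On the convergence of the (1+1) evolution strategy
with 1/5 success rule for smooth nonconvex optimization.
arXiv:2612.24510, 2026.

\bibitem{hirsch} M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant
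Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem{khasminskii} R.~Khasminskii. \emph{Stochastic Stability of
Differential Equations}. Second edition, Springer, 2012.

\bibitem{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
Gradient descent only converges to minimizers. \emph{COLT}, 2016.

\bibitem{lucchi} A.~Lucchi, A.~Orvieto, and A.~Solomou. On the
second-order convergence properties of random search methods.
\emph{NeurIPS}, 2021. arXiv:2110.13265.

\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn
models and stochastic approximations. \emph{Annals of Probability} 18,
1990.

\bibitem{qiu} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle
avoidance beyond unit excitation and smoothness: a pathwise
Lyapunov--Perron framework. arXiv:2608.03001, 2026.

\bibitem{raimond} O.~Raimond and P.~Tarr\`es. Non-convergence to unstable
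equilibriums for continuous-time and discrete-time stochastic processes.
arXiv:2311.02978, 2023.

\bibitem{toure} C.~Tour\'e, A.~Auger, and N.~Hansen. Global linear
convergence of evolution strategies with recombination on
scaling-invariant functions. arXiv:2107.08847, 2021.

\bibitem{ziyin} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda. SGD can
converge to local maxima. \emph{ICLR}, 2022.

\end{thebibliography}

\end{document}
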